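# Output agreement on every network: exponentially stabilizing time-invariant controllers can only allocate affinely

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed integral controller of Monshizadeh and De Persis achieves output agreement in port-Hamiltonian networks and minimizes a quadratic steady-state cost, with no knowledge of the network. We determine all the allocations for which this is possible. We allow any finite-dimensional, time-invariant, locally Lipschitz controller that measures nodal outputs, including centralized ones. One such controller can make agreement with a prescribed allocation globally asymptotically and locally exponentially stable, on every network with strongly convex Hamiltonians, if and only if the allocation is affine in the demand. For scalar inputs and differentiable strictly convex costs, this means that the costs are shifted and scaled copies of one function on the operating range. Necessity is proved by construction. If a controller has this stability property on one linear network with a non-affine allocation, then attaching damped, unactuated nodes creates a periodic solution. For $C^2$ controllers the enlarged network can be linear. In the scalar case, the oscillation also occurs in a sinusoidal microgrid with arbitrarily small line angles.

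## I. Introduction

In a supply network, a few actuated nodes must bring all outputs to a common set point and share an unknown demand at least cost. The rest of the network changes over time, so one would like a controller that works whatever is connected to it.

Monshizadeh and De Persis [1] gave such a controller for port-Hamiltonian networks with unactuated nodes and algebraic constraints. Its gains depend only on the costs, which are quadratic. It belongs to the family of distributed averaging integral controllers used in frequency regulation [2]–[4].

Later work has reached other costs in two ways. Energy-based proofs cover costs that are scaled copies of one convex function [5], [6]. General convex costs are covered when the controller is slow compared with the network [7]. In feedback optimization, time-scale separation has been removed under conditions that couple the cost to the plant [8], [9]. These results leave open whether a better controller could handle general costs and remain independent of the network.

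This paper answers the question for finite-dimensional, time-invariant, locally Lipschitz output feedback. We require global asymptotic and local exponential stability on every network with strongly convex Hamiltonians. The achievable allocations are then exactly the affine ones, and a small modification of the controller in [1] achieves all of them. Thus the scaling assumption in [5], [6] is necessary, up to shifts. If scalar units with capacity limits are to serve the whole range of demands, only proportional sharing remains. Small-signal analysis cannot reveal this restriction: every smooth allocation on $\mathbb R^m$ has a controller that is *locally* exponentially stable on every network.

The closest ideas come from converse passivity theorems, which deduce passivity from stability against a class of passive environments [10], [11]. The link between passivity at every equilibrium and monotone steady-state relations is developed in [12], [13]. Our midpoint argument is a dynamic counterpart of the fact that maximal monotone relations have convex values. Here, however, no passivity or controllability is assumed, and the environment must itself be a network of the form in [1]. We build it from tuned oscillators and lossless frequency converters, whose principle goes back to Manley and Rowe [14].

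Section II states the oscillation theorems, and Section III characterizes the achievable allocations. Section IV treats microgrids, and Section V concludes. The proofs are in Section VI.

**Notation.** For a connected graph with $N$ nodes and incidence matrix $B$, put $\mathbb B=B\otimes I_m$ and $\Sigma=\mathbf 1_N^T\otimes I_m$. Then $\ker\Sigma=\operatorname{im}\mathbb B$. Symbols without a node index denote stacked vectors or block diagonal matrices. The average over $[0,T]$ is $\langle\cdot\rangle$. The imaginary unit is $\mathrm i$, and $c^H$ is the conjugate transpose of $c$.

## II. Analysis

We use the model of [1] with identity input matrices, as in its optimality result. A *network* is a system

$$
\begin{aligned}
\dot\eta&=\mathbb B^Ty,\qquad \sigma=-\mathbb B\nabla H_e(\eta),\qquad y_i=\nabla H_{n,i}(x_i),\\
\dot x_i&=(J_i-R_i)y_i+\sigma_i+u_i+\delta_i,\qquad i\in\mathcal I_1,\\
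0&=(J_i-R_i)y_i+\sigma_i+u_i+\delta_i,\qquad i\in\mathcal I_2,
\end{aligned}\tag{1}
$$

on a connected graph. All nodal and edge variables lie in $\mathbb R^m$. The matrices $J_i$ are skew-symmetric, the $R_i$ are positive definite, and the disturbances $\delta_i$ are constant. The Hamiltonians $H_{n,i}$ and $H_e=\sum_kH_{e,k}(\eta_k)$ are smooth and strongly convex. The set $\mathcal I_c$ of actuated nodes is fixed throughout, and $u_i=0$ outside it.

We call a network *linear* if $\mathcal I_2=\emptyset$, $y_i=M_i^{-1}x_i$ and $\nabla H_e(\eta)=K\eta$. The affine spaces $\eta(0)+\operatorname{im}\mathbb B^T$ are invariant, and stability is always understood within such a space.

Fix a set point $y^*$. Summing the nodal equations at an equilibrium with all $y_i=y^*$ gives $\sum_iu_i=s$, where

$$
s=-\sum_i\big(\delta_i+(J_i-R_i)y^*\big)
$$

is the *demand*. Let $S\subseteq\mathbb R^m$ be nonempty, open and convex. An *allocation* is a continuous map $\phi=\operatorname{col}(\phi_i)$ on $S$ with $\sum_i\phi_i(s)=s$ and $\phi_i=0$ outside $\mathcal I_c$. The main example is

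$$
\phi(s)=\arg\min\Big\{\sum_{i\in\mathcal I_c}C_i(u_i):\ \sum_{i\in\mathcal I_c}u_i=s\Big\}.\tag{2}
$$

A *controller* is a system

$$
\dot\xi=f(\xi,y^c),\qquad u=h(\xi,y^c),\qquad y^c=\operatorname{col}(y_i)_{i\in\mathcal I_c},\tag{3}
$$

of any finite dimension, with $f$ and $h$ locally Lipschitz. We say that it *has allocation* $\phi$ if there are states $\xi^*(s)$, $s\in S$, with

$$
f(\xi^*(s),\mathbf 1\otimes y^*)=0,\qquad h(\xi^*(s),\mathbf 1\otimes y^*)=\phi(s).
$$

Connect such a controller to a linear network $\mathcal N_0$ with $N$ nodes. Under the disturbance $\delta_i=-\phi_i(s)-(J_i-R_i)y^*$, the closed loop has the equilibrium

$$
z^*(s):\qquad y=\mathbf 1\otimes y^*,\quad\eta=0,\quad\xi=\xi^*(s).
$$

Other disturbances with the same demand only translate $\eta$. Our first theorem asks that the controller work on this one network.

**Assumption A.** For all $s,s'\in S$, the equilibrium $z^*(s)$ is asymptotically stable and attracts the solution starting at $z^*(s')$. Along that solution, $\int_0^t(y-\mathbf 1\otimes y^*)\,d\tau$ is bounded in $t$.

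The integral is automatically bounded if $z^*(s)$ is locally exponentially stable. If the controller is $C^1$, $\xi^*$ is continuous and the Jacobian at $z^*(s_0)$ is Hurwitz, then Assumption A holds with $S$ replaced by a small ball around $s_0$.

An *extension* of $\mathcal N_0$ is a network obtained by adding finitely many unactuated dynamic nodes and edges incident to them. A network *oscillates* if, for some disturbance with demand in $S$, the closed loop has a periodic solution with nonconstant output.

**Theorem 1.** *Suppose that a controller has allocation $\phi$ and satisfies Assumption A on $\mathcal N_0$. If $\phi$ is not affine on $S$, then some extension of $\mathcal N_0$ oscillates.*

**Proof.** See Appendix.

The proof resembles the construction of a heat engine. One deforms the network at one level of demand and undoes the deformation at another. When $\phi$ is not affine, some such cycle draws net energy from the controller. The added nodes drive the cycle and use this energy to overcome their damping.

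Some of the added edges are nonlinear. For smooth controllers this can be avoided.

**Theorem 2.** *Suppose that a $C^2$ controller has allocation $\phi$, that $\xi^*$ is continuous, and that the closed-loop Jacobian on $\mathcal N_0$ is Hurwitz at $z^*(s)$ for every $s\in S$. If $\phi$ is not affine on $S$, then some linear extension of $\mathcal N_0$ with at most $2N+6$ new nodes oscillates.*

**Proof.** See Appendix.

Both theorems allow the controller to be designed with full knowledge of $\mathcal N_0$, and with arbitrarily low gains.

## III. Control

A controller *implements* $\phi$ on a network if the following holds for every disturbance with demand $s\in S$. In each invariant affine space, the closed loop has a globally asymptotically stable and locally exponentially stable equilibrium at which $y=\mathbf 1\otimes y^*$ and $u=\phi(s)$.

**Theorem 3.** *For an allocation $\phi$, the following are equivalent.*

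1. *One controller (3) implements $\phi$ on every network with $\mathcal I_2=\emptyset$.*
2. *One $C^2$ controller (3) implements $\phi$ on every linear network.*
3. *The allocation is affine: $\phi_i(s)=a_i+W_is$ on $S$.*

*In this case, for any connected undirected communication graph $(\mathcal I_c,\mathcal E_c)$, the controller*

$$
\dot\xi_i=\sum_{\{i,j\}\in\mathcal E_c}(\xi_j-\xi_i)+W_i^T(y^*-y_i),\qquad u_i=a_i+W_i\xi_i\tag{4}
$$

*implements $\phi$ on every network, including those with algebraic nodes.*

**Proof.** See Appendix.

The controller (4) and its Lyapunov function are those of [1], with offsets and general weights. The new part is the converse. For costs, it takes the following form.

**Corollary 4.** *Let $m=1$. Let the $C_i:\mathbb R\to\mathbb R$ be differentiable and strictly convex, with the minimum in (2) attained for all $s\in S$. The optimal allocation satisfies the conditions of Theorem 3 if and only if there are a function $C$, numbers $W_i>0$ with sum one, and numbers $a_i$ with sum zero such that*

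$$
C_i(a_i+W_is)=W_iC(s)+\mathrm{const}_i,\qquad s\in S.\tag{5}
$$

**Proof.** See Appendix.

Conditions of this kind also characterize linear sharing rules in economics [15]. The costs $u_1^2/2$ and $u_2^2/2+u_2^4/4$ already violate (5).

There is no corresponding restriction on local stability.

**Proposition 5.** *Let $\phi$ be a smooth allocation on $\mathbb R^m$. On every network, for every disturbance and in each invariant affine space, the controller*

$$
\dot\xi_i=\sum_{\{i,j\}\in\mathcal E_c}(\xi_j-\xi_i)+D\phi_i(\xi_i)^T(y^*-y_i),\qquad u_i=\phi_i(\xi_i)\tag{6}
$$

*gives a locally exponentially stable equilibrium with $y=\mathbf 1\otimes y^*$ and $u=\phi(s)$.*

**Proof.** See Appendix.

If $\phi$ is not affine, Theorem 2 applies to (6). On some linear network, this stable equilibrium therefore coexists with a periodic solution.

## IV. Case study

Take $m=1$ and $y^*=0$, and consider the lossless microgrid model used in [1]:

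$$
M_i\ddot\theta_i+A_i\dot\theta_i=u_i+\delta_i-\sum_{j\sim i}\gamma_{ij}\sin(\theta_i-\theta_j).\tag{7}
$$

Here $A_i,\gamma_{ij}>0$, and the outputs are the frequency deviations $\dot\theta_i$. Machines have $M_i>0$, and frequency-dependent loads have $M_i=0$. A linear network is now a system of linearized swing equations.

Pole slipping can prevent convergence in (7) for reasons unrelated to the allocation. The next result produces an oscillation at small angles, in a microgrid where the desired dispatch is feasible.

**Theorem 6.** *Suppose that a controller has a non-affine allocation $\phi$ and satisfies Assumption A on some linear network. For every $\epsilon_0>0$ there is a microgrid (7), with the same actuated nodes and with demand $s\in S$, whose closed loop has both an equilibrium with $\dot\theta=0$ and $u=\phi(s)$, and a solution whose frequencies are periodic and nonconstant. On both, all line angles stay in $(-\epsilon_0,\epsilon_0)$.*

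**Proof.** See Appendix.

Now impose capacity limits $0\le u_i\le u_i^{\max}$, and let $S=(0,\sum_iu_i^{\max})$. An allocation that respects the limits tends to $0$ at the left end of $S$ and to $u^{\max}$ at the right end. Only one affine map does so, which gives the following.

**Corollary 7.** *Among the allocations on this $S$ that respect the limits, only proportional sharing, $\phi_i(s)=s\,u_i^{\max}/\sum_ju_j^{\max}$, satisfies the conditions of Theorem 3.*

The resulting loss can be large. For two units with equal capacities and costs $u_1^2/2$ and $qu_2^2/2$, proportional sharing costs $(1+q)^2/(4q)$ times the optimum at small demand.

## V. Conclusions

Within the class (3), independence of the network and global, locally exponential stability are compatible exactly when the allocation is affine. For this specification, nonlinear dynamics, additional states and centralized information achieve no allocation beyond those of the linear distributed controller (4).

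The constructed networks contain lightly damped resonances, and the microgrids may be large. We do not claim that the periodic solutions are attracting. The results do not exclude designs that use bounds on the network parameters, measurements of loads or line flows, time-varying gains, or adaptive states with non-isolated equilibria. Finding the least prior information that permits a given non-affine allocation remains open.

## VI. Appendix

In the proofs of Theorems 1, 2 and 6, all nodal Hamiltonians are quadratic. Shifting $y$ and $\delta$, we may therefore take $y^*=0$. Regard the disturbance of $\mathcal N_0$ as an input $w$. With $z=(y,\eta,\xi)$ and $\eta\in\operatorname{im}\mathbb B^T$, the closed loop is

$$
\dot z=F(z)+Ew,\qquad y=\Pi z,\tag{8}
$$

where $F$ is locally Lipschitz. Put $L=\mathbb BK\mathbb B^T$. For constant $p$, adding $Lp$ to $w$ and $\mathbb B^Tp$ to $\eta$ maps solutions to solutions. In particular,

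$$
z(s,p)=(0,\mathbb B^Tp,\xi^*(s))\quad\text{is an equilibrium for}\quad w(s,p)=Lp-\phi(s).\tag{9}
$$

We first show that an input which extracts energy can be generated by an extension.

**Lemma 8.** *Let $w^0$ be a nonconstant $T$-periodic trigonometric polynomial with $-\Sigma\langle w^0\rangle\in S$. Let $\mathcal B$ be a closed ball such that all solutions of (8) with input $w^0$ that start in $\mathcal B$ exist on $[0,T]$ and end in the interior of $\mathcal B$.*

*(a) If these solutions satisfy $\langle y^T(w^0-\langle w^0\rangle)\rangle<0$, then some extension oscillates.*

*(b) If they satisfy $\langle y^Tw_{[k]}\rangle<0$ for each nonzero harmonic $w_{[k]}$, $k\ge1$, of $w^0$, then some linear extension oscillates. It has at most $N+3$ new nodes per harmonic.*

**Proof.** *Step 1: the new nodes.* Decompose the input into tones:

$$
w^0_i=\langle w_i^0\rangle+\sum_{j:\,i(j)=i}\vartheta_j^0,\qquad
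\vartheta^0_j=\operatorname{Re}(c_je^{\mathrm i\nu_jt}),\quad \nu_j=2\pi k_j/T,\quad c_j\in\mathbb C^m\setminus\{0\}.
$$

There is at most one tone for each node and harmonic. Each tone $j$ will be a new node attached to $i(j)$. We add some further tones and divide all tones into groups.

In case (a), replace $T$ by $2T$. The hypotheses persist, and all $k_j$ become even. Choose a real unit vector $b$ with all $b^Tc_j\ne0$. At any node, add the tone $\vartheta_0^0=ab\cos(2\pi t/T+\varphi)$, and write $X_j=b^T\vartheta_j^0$. The $k$th harmonic of $\cos^k\tau$ is nonzero, so we can choose $\varphi$ with

$$
\langle X_0^{k_j}\dot X_j\rangle\neq0\qquad(j\ne0).\tag{10}
$$

Take $a>0$ so small that the hypotheses still hold with this tone included in $w^0$. All tones form one group.

In case (b), group the tones by frequency. For each group choose $c\in\mathbb C^m$ with all $c_j^Hc\ne0$. Add three tones at a common node, with amplitudes $ce^{2\pi\mathrm il/3}$, $l=0,1,2$. They sum to zero, so $w^0$ is unchanged.

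*Step 2: the unknowns.* Let $\mathcal K$ consist of the triples $(z_0,w,\vartheta)$ such that $z_0\in\mathcal B$, the functions $w,\vartheta$ are continuous and $T$-periodic,

$$
\|w-w^0\|_\infty\le r,\qquad\|\vartheta-\vartheta^0\|_\infty\le r,
$$

and $\vartheta-\vartheta^0$ is $r$-Lipschitz. This set is closed, bounded and convex.

For small $r$, the solution of (8) with data $(z_0,w)$ exists on $[0,T]$, is uniformly bounded, depends continuously on the data, and ends in $\mathcal B$. Let $\tilde\theta_i$ be the zero-mean primitive of $y_i-\langle y_i\rangle$. It is periodic and uniformly Lipschitz. The power received by tone $j$ is

$$
P_j=-\langle y_{i(j)}^T\vartheta_j^0\rangle=\langle\tilde\theta_{i(j)}^T\dot\vartheta_j^0\rangle .
$$

Let $\bar P_j$ be the mean of these powers over the group of $j$. By hypothesis, for small $r$ there is $c_0>0$ with $\bar P_j\ge c_0$ on $\mathcal K$.

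*Step 3: redistributing the power.* We place edges between the new nodes so that their total force $g_j(\vartheta)$ on node $j$ satisfies

$$
P_j+\langle g_j(\vartheta^0)^T\dot\vartheta_j^0\rangle=\bar P_j.\tag{11}
$$

The edge parameters will be bounded continuous functions of $P$.

In case (a), put $g_j=-G_j(\vartheta_j-\vartheta_0)$ for $j\neq0$ and $g_0=-\sum_{j\ne0}g_j$, where

$$
G_j(x)=b\big[\Lambda\sin(\mu b^Tx)+\chi_j\cos(\mu b^Tx)\big]+(I-bb^T)x .
$$

Each $G_j$ is a gradient, so the transferred powers sum to zero. It thus suffices to arrange (11) for $j\ne0$. The last term of $G_j$ transfers no power.

Fix $j\neq 0$ and write $k=k_j$. A product $X_j^l\dot X_j$ contains only harmonics that are nonzero multiples of $k$, while $X_0^l$ contains only harmonics up to $l$. Hence $\langle(X_j-X_0)^l\dot X_j\rangle$ vanishes for $l<k$ and equals the number in (10) for $l=k$. Since $k$ is even,

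$$
\langle\cos(\mu(X_j-X_0))\dot X_j\rangle=d_j\mu^k+O(\mu^{k+1}),\qquad
\langle\sin(\mu(X_j-X_0))\dot X_j\rangle=O(\mu^{k+1}),
$$

with $d_j\ne0$. For small $\mu>0$, equation (11) therefore determines $\chi_j$ as an affine function of $P$, with $\chi_j=O(\Lambda\mu+\mu^{-k})$.

Write the bracket in $G_j$ as $\gamma_j\sin(\beta_j+\mu b^Tx)$, where $\gamma_j>0$ and $\beta_j=\arctan(\chi_j/\Lambda)$. Given $\epsilon_0\in(0,1)$, choose $\mu$ small and then $\Lambda$ large so that

$$
|\beta_j|+\mu\|\vartheta_j-\vartheta_0\|_\infty<\epsilon_0/2\quad\text{on }\mathcal K.\tag{12}
$$

In case (b), draw an arc $j'\to j$ within a group whenever $\operatorname{Im}(c_j^Hc_{j'})>0$. A linear edge of stiffness $\chi>0$ along this arc transfers the power $\frac12\chi\nu_j\operatorname{Im}(c_j^Hc_{j'})$ from $j'$ to $j$.

The three added tones form a directed cycle. For any other tone $j$, the three numbers $\operatorname{Im}(c_j^Hce^{2\pi\mathrm il/3})$ sum to zero and are not all zero, so both signs occur. Each group is therefore strongly connected and carries a circulation that is positive on every arc. Choose a flow, linear in $P$, that produces the transfers required by (11). Adding a fixed large multiple of the circulation makes all stiffnesses positive.

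*Step 4: tuning the nodes.* Let $\kappa>0$ be small. All estimates below are uniform on $\mathcal K$. Put

$$
\Phi_j=\tilde\theta_{i(j)}+g_j(\vartheta)-\langle g_j(\vartheta)\rangle .
$$

We seek matrices $\mathsf M_j,\mathsf D_j$ and a zero-mean periodic solution of

$$
\mathsf M_j\ddot\vartheta_j^++\mathsf D_j\dot\vartheta_j^++\vartheta_j^+=\kappa\Phi_j\tag{13}
$$

whose $k_j$th harmonic is $\vartheta^0_j$. Drop the index $j$, and let $\operatorname{Re}(\hat\Phi e^{\mathrm i\nu t})$ be the $k$th harmonic of $\Phi$. Define

$$
\rho=\frac{\operatorname{Im}(c^H\hat\Phi)}{|c|^2}=\frac{2\langle\Phi^T\dot\vartheta^0\rangle}{\nu|c|^2},\qquad
v=\hat\Phi-\mathrm i\rho c,\qquad
Z=\frac{vc^H+cv^H}{|c|^2}-\frac{(c^Hv)\,cc^H}{|c|^4}.
$$

The number $c^Hv$ is real, so $Z$ is Hermitian and $Zc=v$. Taking real and imaginary parts entrywise, set

$$
\mathsf M=\nu^{-2}(I-\kappa\operatorname{Re}Z),\qquad \mathsf D=\kappa\nu^{-1}(\rho I+\operatorname{Im}Z).
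$$

Then $\mathsf M$ is symmetric positive definite, and $\operatorname{Im}Z$ is skew-symmetric. Moreover,

$$
(I-\nu^2\mathsf M+\mathrm i\nu\mathsf D)c=\kappa(Z+\mathrm i\rho I)c=\kappa\hat\Phi,
$$

which is (13) at the $k$th harmonic.

At any other harmonic $l\ge1$, the matrix to invert is $(1-l^2/k^2)I+O(\kappa l^2)$. Its inverse is $O(l^{-2})$. This defines $\vartheta_j^+$, with $\vartheta_j^+-\vartheta_j^0=O(\kappa)$ in the Sobolev space $H^2$ and hence in $C^1$. Finally, set

$$
w_i^+=\langle w_i^0\rangle+\sum_{j:\,i(j)=i}(\vartheta_j^+-\kappa\tilde\theta_i)=w_i^0+O(\kappa).\tag{14}
$$

For small $\kappa$, the map $(z_0,w,\vartheta)\mapsto(z(T),w^+,\vartheta^+)$ sends $\mathcal K$ continuously into itself. Its image is relatively compact by the Arzelà–Ascoli theorem, so Schauder's theorem gives a fixed point. There $\vartheta=\vartheta^0+O(\kappa)$, and (11) yields

$$
\langle\Phi_j^T\dot\vartheta_j^0\rangle=\bar P_j+O(\kappa)>0 .
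$$

Thus every $\rho_j$ is positive.

*Step 5: the network.* At the fixed point, $z$ is periodic. Hence $\mathbb B^T\langle y\rangle=0$, and all $\langle y_i\rangle$ equal one vector $\bar y$. Define $\bar\theta$ by $\mathbb B^T\bar\theta=\langle\eta\rangle$ and $\Sigma\bar\theta=0$. Put $o_j=\beta_jb/\mu$ for $j\ne0$ in case (a), and $o_j=0$ otherwise. Give the old and new nodes the positions

$$
\theta_i=\bar yt+\bar\theta_i+\tilde\theta_i,\qquad\theta_j=\bar yt+\kappa^{-1}(\vartheta_j+o_j).\tag{15}
$$

The outputs are the derivatives of these positions, and the edge states are their differences.

Give node $j$ the parameters $M_j=\kappa\mathsf M_j$ and $R_j-J_j=\kappa\mathsf D_j$. Then $R_j$ is positive definite because $\rho_j>0$. Join $j$ to $i(j)$ by a linear edge of stiffness $\kappa I$.

In case (b), give the edges of Step 3 the stiffnesses $\kappa^2\chi I$. In case (a), join $j\ne0$ to node $0$ by the force law

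$$
x\mapsto\kappa\gamma_jb\,\psi(\kappa\mu b^Tx)+\kappa^2(I-bb^T)x .\tag{16}
$$

Here $\psi$ is a smooth odd function that equals $\sin$ on $[-1,1]$ and whose derivative lies between two positive constants. This law is the gradient of a strongly convex function. In both cases, using (12) in case (a), the edges among the new nodes exert the force $\kappa g_j(\vartheta)$ on node $j$.

By (13) and (14), the motion (15) satisfies every nodal equation up to an additive constant. Choose the disturbances to be these constants. Averaging and summing the equations of the new nodes shows that the total disturbance is $\Sigma\langle w^0\rangle+\kappa\sum_j\mathsf D_j\bar y$. The demand therefore lies in $S$ for small $\kappa$. The solution is periodic, and its output is nonconstant because $c_j\neq0$. ∎

**Proof of Theorem 1.** A continuous map that preserves midpoints is affine. Hence there are $s_1,s_2\in S$, with midpoint $s_0$, such that

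$$
d=\tfrac12\phi(s_1)+\tfrac12\phi(s_2)-\phi(s_0)\ne0 .
$$

Note that $\Sigma d=0$, so $d\in\operatorname{im}\mathbb B$.

Fix a vector $q$ and an integer $n$, to be chosen below, and put $v=q/n$. For $a=1,2$, start (8) at $z(s_a,0)$. Hold in turn the constant inputs $w(s,p)$ of (9) with the following parameters:

- Phase I: $(s_0,0)$.
- Phase II: $(s_0,v),(s_0,2v),\dots,(s_0,nv)$.
- Phase III: $(s_a,nv),(s_a,(n-1)v),\dots,(s_a,0)$.

For large $n$, each equilibrium in this sequence lies in the open region of attraction of the next. This follows from Assumption A and translation invariance.

Given a small $\epsilon>0$, choose the holding times as follows. First run Phase II from the exact state $z(s_0,0)$, with times such that each hold ends at distance less than $\epsilon$ from its equilibrium. Let $Y$ be the integral of $y$ over this run. Then $\mathbb B^TY=\mathbb B^Tq+O(\epsilon)$, so $d^TY=d^Tq+O(\epsilon)$.

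Use these same times for both values of $a$. Make Phase I so long that it, and each hold of Phase II, ends within $\epsilon$ of its equilibrium, and that the integral of $y$ over Phase II is within $\epsilon$ of $Y$. Finally, choose the times in Phase III so that its holds also end within $\epsilon$ of their equilibria.

Let $Y_a$ be the integral of $y$ over Phase I. By Assumption A, it is bounded independently of $q$, $n$ and $\epsilon$. The work over the three phases is

$$
\mathcal W_a=\int(w-w(s_a,0))^Ty\,dt=\int(Lp)^Ty\,dt+(\phi(s_a)-\phi(s_0))^T(Y_a+Y)+O(\epsilon).
$$

A hold with parameter $p$ contributes $p^T\mathbb BK\,\Delta\eta$ to the last integral, where $\Delta\eta$ is the change of $\eta$ during the hold. As $\epsilon\to0$, that integral therefore tends to

$$
\Big(\sum_{l=1}^nl-\sum_{l=0}^{n-1}l\Big)v^TLv=\frac{q^TLq}{n}.
$$

Averaging over $a$ gives

$$
\tfrac12(\mathcal W_1+\mathcal W_2)\le c_1+d^Tq+\frac{q^TLq}{n}+o(1)\qquad(\epsilon\to0),
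$$

with $c_1$ independent of $q$ and $n$. Take $q$ to be a large multiple of $-d$, then $n$ large, and then $\epsilon$ small. We obtain $\mathcal W_a<0$ for some $a$, with the final state in the region of attraction of $z(s_a,0)$.

Both properties hold uniformly for initial states in a small closed ball $\mathcal B$ centred at $z(s_a,0)$. Prolong the last hold up to a large time $T$. This does not change $\mathcal W_a$. Attraction is uniform on compact subsets of the region of attraction. Hence the solutions from $\mathcal B$ end in its interior, and $\int_0^Ty\,dt=o(T)$ uniformly. Also $\langle w\rangle-w(s_a,0)=O(1/T)$, so

$$
\int_0^T(w-\langle w\rangle)^Ty\,dt=\mathcal W_a+o(1)<0 .
$$

The mean demand $-\Sigma\langle w\rangle$ lies on the segment from $s_a$ to $s_0$, and thus in $S$.

Let $w^0$ be a Fejér mean of $w$. It has the same average and is arbitrarily close to $w$ in $L^1$. By Gronwall's inequality, the return to the interior of $\mathcal B$ and the strict inequality persist. Lemma 8(a) completes the proof. ∎

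**Proof of Theorem 2.** For a constant input $w$ with $s=-\Sigma w\in S$, let $\bar z(w)$ be the equilibrium (9). The Jacobian $\mathcal A=DF(\bar z(w))$ is Hurwitz and depends only on $s$. By the implicit function theorem, $\bar z$ and $\phi$ are $C^2$. Define

$$
\Theta(w)=\Pi\mathcal A^{-1}D\bar z=-\Pi\mathcal A^{-2}E .
$$

This matrix is $C^1$ and depends only on $s$. The $\eta$-rows of $\mathcal A$ are $\mathbb B^T\Pi$, so $\mathbb B^T\Theta=D\bar\eta$. Since $\mathbb BK\bar\eta=w+\phi(s)$,

$$
L\Theta(w)=I-D\phi(s)\Sigma .\tag{17}
$$

Let $\mathsf w(\tau)$ be a $2\pi$-periodic trigonometric polynomial with demand in $S$, and apply the input $w^0(t)=\mathsf w(\epsilon t)$. The variable

$$
\zeta=z-\bar z(\mathsf w)-\epsilon\mathcal A^{-1}D\bar z\,\mathsf w'
$$

satisfies $\dot\zeta=\mathcal A\zeta+O(|\zeta|^2+\epsilon^2)$. For small $\epsilon$, the slowly varying linear part is exponentially stable with uniform constants [16, Section 9.6].

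Let $\mathcal B$ be the ball of radius $\sqrt\epsilon$ about $\bar z(\mathsf w(0))$. Solutions from $\mathcal B$ satisfy $|\zeta(t)|=O(\sqrt\epsilon\,e^{-ct}+\epsilon^2)$ for some $c>0$. At $T=2\pi/\epsilon$ they are within $O(\epsilon)$ of the centre, and

$$
\int_0^Ty^Tw_{[k]}\,dt=2\pi I_k+O(\sqrt\epsilon),\qquad
I_k=\frac1{2\pi}\int_0^{2\pi}\mathsf w_{[k]}^T\Theta(\mathsf w)\mathsf w'\,d\tau .
$$

By Lemma 8(b), it remains to find $\mathsf w$ with at most two nonzero harmonics, each having $I_k<0$.

Suppose first that $\Theta(\bar w)$ is not symmetric for some $\bar w$. For $\mathsf w=\bar w+a(v_1\cos\tau+v_2\sin\tau)$,

$$
I_1=\tfrac12a^2v_1^T\big(\Theta(\bar w)-\Theta(\bar w)^T\big)v_2+O(a^3).
$$

This is negative for suitable $v_1,v_2$ and small $a$.

Suppose now that $\Theta$ is symmetric everywhere. Choose $\bar w$ at whose demand $D^2\phi\ne0$, and define

$$
\mathcal T(x,v,x')=x^T\big(D\Theta(\bar w)[v]\big)x' .
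$$

This form is symmetric in its outer arguments and vanishes when $\Sigma v=0$. By (17),

$$
\mathcal T(Lp,v,x')=p^TD^2\phi[\Sigma v,\Sigma x'].
$$

We can therefore choose $e$ and $d=Lp$ with $\mathcal T(d,e,e)=1$. We also have $\mathcal T(d,e,d)=0$. Put $\beta=\mathcal T(e,e,e)$ and $v_l=e+r_ld$ for $l=1,2$. Then

$$
\mathcal T(v_l,v_{l'},v_{l''})=\beta+r_l+r_{l''}.
$$

Take $\mathsf w=\bar w+a(v_1\cos\tau+v_2\sin2\tau)$. The terms of order $a^2$ in $I_1$ and $I_2$ integrate to zero, and

$$
\begin{aligned}
4I_1/a^3&=2\mathcal T(v_1,v_1,v_2)-\mathcal T(v_1,v_2,v_1)+o(1)=\beta+2r_2+o(1),\\
4I_2/a^3&=-\mathcal T(v_2,v_1,v_1)+o(1)=-(\beta+r_1+r_2)+o(1).
\end{aligned}
$$

Choose $r_2<-\beta/2$, then $r_1>-\beta-r_2$, and then $a>0$ small. Both integrals are negative. ∎

**Proof of Theorem 3.** A controller as in statement 1 satisfies Assumption A on any linear network, and no extension oscillates. Theorem 1 gives statement 3.

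For a controller as in statement 2, local exponential stability makes the Jacobians Hurwitz. The implicit function theorem and the uniqueness of the equilibrium make $\xi^*$ continuous. Theorem 2 gives statement 3.

It remains to show that (4) implements an affine allocation on every network. We follow [1]. Note that $\sum_ia_i=0$ and $\sum_iW_i=I$. Put $\bar\xi=\mathbf 1\otimes s$ and $\bar x_i=(\nabla H_{n,i})^{-1}(y^*)$. The vector

$$
q=\operatorname{col}\big((J_i-R_i)y^*+\phi_i(s)+\delta_i\big)
$$

satisfies $\Sigma q=0$. By strong convexity, $H_e(\eta(0)+\mathbb B^Tp)-q^Tp$ has a minimizer $p$. With $\bar\eta=\eta(0)+\mathbb B^Tp$, the point $(\bar x,\bar\eta,\bar\xi)$ is an equilibrium of the required kind.

Write $D_H(x,\bar x)=H(x)-H(\bar x)-\nabla H(\bar x)^T(x-\bar x)$. The function

$$
V=\sum_{i\in\mathcal I_1}D_{H_{n,i}}(x_i,\bar x_i)+D_{H_e}(\eta,\bar\eta)+\tfrac12|\xi-\bar\xi|^2
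$$

is positive definite and proper in the dynamic variables. These determine the algebraic variables, because $J_i-R_i$ is invertible. Using both kinds of nodal equation,

$$
\dot V=-\sum_i(y_i-y^*)^TR_i(y_i-y^*)-\sum_{\{i,j\}\in\mathcal E_c}|\xi_i-\xi_j|^2 .
$$

On an invariant set where $\dot V=0$, we have $x=\bar x$ and $\xi=\mathbf 1\otimes s'$. Summing the nodal equations gives $s'=s$. It follows that $\mathbb B(\nabla H_e(\eta)-\nabla H_e(\bar\eta))=0$. Since $\eta-\bar\eta\in\operatorname{im}\mathbb B^T$, strict convexity gives $\eta=\bar\eta$. LaSalle's principle proves global asymptotic stability.

The linearization has the same form, with quadratic Hamiltonians. The same argument shows that it is asymptotically stable, hence Hurwitz. ∎

**Proof of Corollary 4.** Optimality means that $C_i'(\phi_i(s))=\lambda(s)$ is independent of $i$. When $s$ increases, some $\phi_i$ increases, and hence so do $\lambda$ and all the $\phi_i$. Since they sum to $s$, the $\phi_i$ are continuous.

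If $\phi_i=a_i+W_is$, then $W_i>0$, and (5) holds with $C'=\lambda$. Conversely, (5) gives $C_i'(a_i+W_is)=C'(s)$ for all $i$, so this affine allocation is optimal. ∎

**Proof of Proposition 5.** The equilibrium with $\bar\xi=\mathbf 1\otimes s$ is constructed as in the proof of Theorem 3. At this equilibrium, (6) has the same linearization as (4) with $W_i=D\phi_i(s)$. These matrices sum to $I$, so the closed-loop Jacobian is Hurwitz. ∎

**Proof of Theorem 6.** We may assume $\epsilon_0<1$. Take the input found in the proof of Theorem 1 and repeat the construction of Lemma 8(a), with $b=1$ and with $1/(\kappa\mu)$ an integer. All its nodes are machines. Replace each edge by a path of sinusoidal lines:

- A linear edge of stiffness $k$ becomes $n$ lines of strength $nk$.
- An edge (16) becomes $1/(\kappa\mu)$ lines of strength $\kappa\gamma_j$.

The interior nodes of the paths are loads with damping $\varepsilon>0$. When an angle difference $x$ is spread evenly, a path of the first kind carries $nk\sin(x/n)$, which tends to $kx$ uniformly on bounded sets. A path of the second kind carries exactly (16) in the range (12).

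*The periodic solution.* Each element of $\mathcal K$ defines periodic machine angles by (15), with the term $\bar yt$ omitted. For fixed $\kappa$, these angles are uniformly bounded and uniformly Lipschitz. Use them as the end values of each path, and solve

$$
\varepsilon\dot\alpha_l=\gamma\,\psi(\alpha_{l+1}-\alpha_l)-\gamma\,\psi(\alpha_l-\alpha_{l-1})
$$

at its interior nodes, where $\gamma$ is the line strength.

The right side is the negative gradient of a strongly convex function of the interior angles. Its minimizer is the linear interpolation of the end values. The system is therefore contracting, and it has a unique periodic solution, which depends continuously on the data. The distance $e$ of this solution from the interpolation satisfies $\varepsilon\dot e\le-ce+c'\varepsilon$ almost everywhere, with $c,c'>0$ independent of $\varepsilon$. Hence $e=O(\varepsilon)$.

Take $n$ large and then $\varepsilon$ small. By (12), all line angles are then smaller than $\epsilon_0$ in magnitude, so $\psi$ agrees with $\sin$. Moreover, the force of the paths on each machine differs from that of the original edges by an error of size at most $\kappa^2$. These errors depend continuously on the element of $\mathcal K$ and are equicontinuous in $t$.

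Add the zero-mean part of the error at an old node to (14). At a new node, add $\kappa^{-1}$ times the zero-mean part to $\Phi_j$. All estimates of Step 4 remain valid, so there is again a fixed point with every $\rho_j>0$. Absorb the mean errors into the machine disturbances, and give each load the disturbance $\varepsilon\bar y$. Step 5 now gives a solution of (7) with periodic, nonconstant frequencies. Its demand $s$ lies in $S$ when $\kappa$, and then $\varepsilon$, is small.

*The equilibrium.* Fix a small $\kappa$. Let $n\to\infty$ with $\varepsilon\to0$ sufficiently fast, and pass to a subsequence along which $\gamma_j$, $\beta_j$ and the machine disturbances converge. The limiting power-flow equations with $u=\phi(s)$ are $\nabla\mathcal U=0$, where

$$
\mathcal U(\theta)=\mathcal Q(\theta)-(\phi(s)+\delta)^T\theta-\sum_{j\ne0}\frac{\gamma_j}{\mu}\cos\big(\kappa\mu(\theta_j-\theta_0)\big)
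$$

and $\mathcal Q$ is the quadratic energy of the linear edges. Those edges connect all machines. Hence $\mathcal U$ has a minimizer $\theta^\circ$, which we normalize so that the old angles sum to zero.

Averaging the equation of a new node along the periodic solution gives $\delta_j=o_j+O(\kappa)$. Its equilibrium equation then gives

$$
\kappa(\theta_j^\circ-\theta^\circ_{i(j)})=o_j+O(\kappa).
$$

The equations of the old nodes now show that their angles are bounded independently of $\kappa$. Consequently,

$$
\kappa\mu(\theta_j^\circ-\theta_0^\circ)=\beta_j+O(\kappa).
$$

By (12), these angles are smaller than $\epsilon_0$ in magnitude. The Hessian of $\mathcal U$ at $\theta^\circ$ is therefore positive definite on the normalized angles.

After the loads are eliminated, the power-flow equations of the microgrids converge uniformly near $\theta^\circ$ to $\nabla\mathcal U=0$. A nondegenerate zero persists under small continuous perturbations. For large $n$ we thus obtain a power flow with all line angles in $(-\epsilon_0,\epsilon_0)$. Together with $\xi^*(s)$, it is the required equilibrium. ∎
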